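# Cluster based inference with blocks of arbitrary length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection estimator of the spectral tail process, due to Drees, Janßen and Neblung, has been analyzed only for blocks so short that everything outside one cluster of extremes is negligible. For geometrically mixing time series we determine its limit uniformly over all block lengths up to the sample size $n$. There is a critical block length at which the estimator is in general inconsistent, in particular for univariate stochastic recurrence equations. For longer blocks consistency returns if and only if the moment of order $\alpha$, the index of regular variation, is infinite. For Pareto-like tails the rate with long blocks is logarithmic. The fluctuations are Gaussian, given by a Poisson series, or Cauchy, according as the block length is of smaller, equal or larger order than $n/\log n$.

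## 1. Introduction

The harm done by an extreme event depends on what happens just before and after it. For a stationary $\mathbb R^d$-valued time series $(X_t)_{t\in\mathbb Z}$ that is regularly varying with index $\alpha$, this is described by the tail process $Y$, the limit in finite-dimensional distribution of $(X_t/u)_{t\in\mathbb Z}$ given $\|X_0\|>u$ as $u\to\infty$. Basrak and Segers (2009) showed that $\|Y_0\|$ is Pareto($\alpha$) and independent of the spectral tail process $\Theta=Y/\|Y_0\|$. The forward and backward estimators of $p_A:=P\{\Theta_i\in A\}$ (Drees et al., 2015; Davis et al., 2018) pair each exceedance of a threshold $u_n$ with one other observation.

Drees, Janßen and Neblung (2021), henceforth DJN, use a whole block around each exceedance. Suppose that $\|\Theta\|_\alpha^\alpha:=\sum_t\|\Theta_t\|^\alpha$ is a.s. finite, and let $w_j:=\|\Theta_j\|^\alpha/\|\Theta\|_\alpha^\alpha$. By Theorem 2.4 of Janßen (2019), the law of $\Theta$ is invariant under the RS-transform: for bounded measurable $f$,
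$$E[f(\Theta)]=E\Big[\sum_{j\in\mathbb Z}w_j\,f\big((\Theta_{t+j})_{t\in\mathbb Z}/\|\Theta_j\|\big)\Big].\tag{1.1}$$
Applying this transform to the observed blocks of length $2s+1$ gives the projection estimator
$$\hat p_{n,A}(s):=\frac{\sum_{t=1}^n 1_{\{\|X_t\|>u_n\}}\,g_t(s)}{\sum_{t=1}^n 1_{\{\|X_t\|>u_n\}}},\qquad 
g_t(s):=\frac{\sum_{|h|\le s}\|X_{t+h}\|^\alpha\,1_A\Big(\frac{X_{t+h+i}}{\|X_{t+h}\|}1_{\{|h+i|\le s\}}\Big)}{\sum_{|h|\le s}\|X_{t+h}\|^\alpha},$$
which is computed from $X_{1-s},\dots,X_{n+s}$. We write $\hat{\hat p}_{n,A}(s)$ if $\alpha$ is replaced with an estimator $\hat\alpha_n$.

DJN prove asymptotic normality when $s_nv_n\to0$, where $v_n:=P\{\|X_0\|>u_n\}$, and when a truncation condition (TC) makes the moderate observations in a block negligible. Their simulations, however, use $(2s_n+1)v_n\approx3$, and the estimator turns out to be rather insensitive to $s_n$. This raises the question studied here: *what does the projection estimator estimate when the blocks are too long?*

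One might expect a steady deterioration, because the cluster at the center of a long block is drowned by the other observations. But the exponent $\alpha$ in the weights is exactly the point at which moments cease to exist. If $E\|X_0\|^\alpha=\infty$, the other observations themselves form a sample from the spectral tail process, spread over many orders of magnitude. We show that the estimator is then consistent both for short and for long blocks, and in general inconsistent in between. For Pareto-like tails the critical length is of the order $1/(v_n\log(1/v_n))$. If $E\|X_0\|^\alpha<\infty$, consistency does not return.

To our knowledge, the existing theory does not reach this regime. The $\ell^\alpha$-block estimators of Buriticá et al. (2023) and Buriticá and Wintenberger (2022) are analyzed under a vanishing-small-values condition, which plays the role of (TC). The "large blocks" of Chen and Kulik (2023) still contain an exceedance with vanishing probability, and their functionals vanish near zero. For $s_n$ of the order $n$ the estimator resembles a self-normalized sum. Our Cauchy limit is thus related to the stable limit theorems of Davis and Hsing (1995) and Bartkiewicz et al. (2011). Matsui et al. (2023) treat sums normalized by $\ell^p$-moduli with $p>\alpha$, whereas here $p=\alpha$.

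Section 2 contains the results, and Subsection 2.1 applies them to stochastic recurrence equations. Section 3 discusses the choice of the block length. The proofs are in the Appendix. Throughout, $K$ denotes a constant that may change from line to line, and summands with weight 0 are read as 0.

## 2. Asymptotics

Fix a lag $i\in\mathbb Z$ and a Borel set $A\subset\mathbb R^d$. Let $\beta_h$ be the $\beta$-mixing coefficient between $(X_t)_{t\le0}$ and $(X_t)_{t>h}$. We use the following conditions, for some $\kappa\in(0,1)$ and $\eta>0$.

- **(RV)** $(X_t)_{t\in\mathbb Z}$ is stationary and regularly varying with index $\alpha>0$.
- **(MX)** $\beta_h\le K\kappa^h$ for all $h\ge1$.
- **(AC)** $P(\|X_h\|>u\mid\|X_0\|>u)\le K(\kappa^h+u^{-\eta})$ for all $h\ge1$ and $u\ge1$.
- **(C$\Theta$)** $P\{\Theta_i\in\partial A\}=0$.
- **(U)** $u_n\to\infty$ and $\log^4n=o(nv_n)$.

We call these the *basic conditions*. None of them involves the block length. They imply $E\log\|\Theta\|_\alpha<\infty$ (see Appendix A.1). If $\alpha$ is unknown, we also assume

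- **(E)** $\hat\alpha_n-\alpha=o_P(\log^{-2}n)$.

By (U), this holds for every estimator with rate $(nv_n)^{-1/2}$, such as the Hill estimator in the setting of Theorem 2.3 of DJN.

As in DJN, let
$$\xi(A):=\sum_{j\in\mathbb Z} w_j1_A(\Theta_{j+i}/\|\Theta_j\|).$$
This variable is invariant under shifts and rescalings of $\Theta$, and $E\xi(A)=p_A$. The block length will enter through
$$\lambda_n(s):=(2s+1)\,E\big[(\|X_0\|/u_n)^\alpha\wedge1\big],$$
which measures the weight of the moderate observations in a block in units of $u_n^\alpha$. Their contribution to $g_t(s)$ is described by
$$\bar p_A:=\begin{cases}p_A,&\text{if }E\|X_0\|^\alpha=\infty,\\ E\big[\|X_0\|^\alpha1_A(X_i/\|X_0\|)\big]/E\|X_0\|^\alpha,&\text{otherwise.}\end{cases}$$
Finally, for $\lambda\in[0,\infty]$ let
$$G_\lambda:=\frac1\lambda\sum_{j\in\mathbb Z}\log(1+\lambda w_j),\qquad p_A(\lambda):=\bar p_A+E\big[G_\lambda(\xi(A)-\bar p_A)\big],$$
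with $G_0:=1$ and $G_\infty:=0$. The function $p_A(\cdot)$ is continuous on $[0,\infty]$, with $p_A(0)=p_A$ and $p_A(\infty)=\bar p_A$.

**Theorem 2.1.** *Under the basic conditions, for every sequence of integers $\sigma_n\to\infty$ with $\sigma_n\le n$,*
$$\max_{\sigma_n\le s\le n}\big|\hat p_{n,A}(s)-p_A(\lambda_n(s))\big|\to0\quad\text{in probability.}$$
*If (E) holds, the same is true for $\hat{\hat p}_{n,A}$.*

Because the convergence is uniform, it covers block lengths chosen from the data. If $E\|X_0\|^\alpha=\infty$, then
$$p_A(\lambda)=p_A+\operatorname{Cov}(G_\lambda,\xi(A)).\tag{2.1}$$
At the critical length $\lambda_n(s)\asymp1$, the estimator therefore mixes two consistent estimators, one based on the central cluster and one on the rest of the block. It can be inconsistent because the mixing proportion depends on the shape of the cluster.

**Corollary 2.2.** *Assume (RV), (MX), (AC) and (U), and let $s_n\le n$ satisfy $\lambda_n(s_n)\to\infty$ (e.g., $s_n=n$). Then $\hat p_{n,A}(s_n)$ is consistent for all lags $i$ and all sets $A$ satisfying (C$\Theta$) if and only if $E\|X_0\|^\alpha=\infty$.*

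*Remark 2.1.* Condition (TC) of DJN requires that, for some $c_0\in(0,1)$ and all $j\in\mathbb Z$,
$$\lim_{J\to\infty}\limsup_{n\to\infty}E\bigg(\frac{\sum_{J<|h|\le s_n}\|X_{h+j}\|^\alpha1_{\{\|X_{h+j}\|\le c_0u_n\}}}{\sum_{|h|\le s_n}\|X_{h+j}\|^\alpha}\,\bigg|\,\|X_0\|>u_n\bigg)=0.$$
If the basic conditions hold, $s_n\to\infty$ and $s_nv_n\to0$, then (TC) is equivalent to $\lambda_n(s_n)\to0$.

The critical length affects the bias well before it is reached. Let
$$\mu_n(s):=E(g_0(s)\mid\|X_0\|>u_n).$$
The bias condition of DJN reads $\mu_n(s_n)-p_A=o((nv_n)^{-1/2})$.

**Theorem 2.3.** *If the basic conditions hold, $s_n/\log u_n\to\infty$ and $\lambda_n(s_n)\to0$, then*
$$\frac{\mu_n(2s_n)-\mu_n(s_n)}{\lambda_n(s_n)}\to p_A'(0)=-\frac12E\Big[(\xi(A)-\bar p_A)\sum_{j\in\mathbb Z}w_j^2\Big].$$
*Hence, if $p_A'(0)\ne0$, the bias condition can hold for both $s_n$ and $2s_n$ only if $\lambda_n(s_n)=o((nv_n)^{-1/2})$.*

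We now turn to the limit distribution for long blocks, under the following conditions.

- **(P)** $P\{\|X_0\|>u\}\sim cu^{-\alpha}$ for some $c\in(0,\infty)$.
- **(L)** $s_n\le n$ and $s_nv_n/\log^4n\to\infty$.
- **(B)** $B(x):=\int_0^xE\big[(1_A(X_i/\|X_0\|)-p_A)1_{\{\|X_0\|^\alpha>y\}}\big]\,dy$ has a finite limit $B(\infty)$ as $x\to\infty$.

Under (P), $E\|X_0\|^\alpha=\infty$ and $\lambda_n(s)\sim(2s+1)v_n\log(1/v_n)$. Condition (B) then holds whenever $P(X_i/\|X_0\|\in A\mid\|X_0\|>u)$ converges to $p_A$ at a polynomial rate.

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. copies of $\zeta:=\xi(A)-p_A$, independent of these points. Define
$$W_\gamma:=\sum_{j=1}^\infty\frac{\zeta_j}{\gamma+\Gamma_j}\quad(0\le\gamma<\infty),\qquad W_\infty:=0.$$
The series converges a.s. because $\zeta$ is bounded and centered. For $\gamma=0$ it is a series of the type studied by LePage et al. (1981).

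**Theorem 2.4.** *Assume the basic conditions, (P) and (L), and suppose that*
$$\gamma_n:=\frac n{(2s_n+1)\log s_n}\to\gamma\in[0,\infty].$$

*(i) If (B) holds, then*
$$\log s_n\,\big(\hat p_{n,A}(s_n)-p_A\big)\to b_A+W_\gamma\quad\text{weakly},$$
*where $b_A:=B(\infty)/c-\operatorname{Cov}\big(1_A(\Theta_i),\log\|\Theta\|_\alpha^\alpha\big)$. If (E) holds too, the same is true for $\hat{\hat p}_{n,A}(s_n)$. The variable $W_0$ is Cauchy with location $-E[\zeta\log|\zeta|]$ and scale $\frac\pi2E|\zeta|$.*

*(ii) If $\gamma=\infty$, then*
$$\Big(\frac{n\log s_n}{2s_n+1}\Big)^{1/2}\big(\hat p_{n,A}(s_n)-\mu_n(s_n)\big)\to\mathcal N\big(0,\operatorname{Var}\xi(A)\big)\quad\text{weakly}.$$

Neither the rates nor the limits depend on the threshold. The number $\gamma_n$ is asymptotically the expected number of observations among $X_1,\dots,X_n$ that outweigh a whole typical block. As for short blocks, the random part of the limit vanishes if $\Theta$ has a deterministic shape.

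**Example 2.5.** Let $X_t=\max(D_t,C_tD_{t-1})$, where the $D_t$ are Pareto($\alpha$), the $C_t$ are Bernoulli($1/2$), and all these variables are independent. This series is 1-dependent and satisfies (RV), (MX), (AC) and (P). The process $\Theta$ consists of a single 1 with probability $1/3$, and of two adjacent ones otherwise. For $i=1$ and $A=(1/2,\infty)$, the corresponding values of $\xi(A)$ are $0$ and $1/2$. So (2.1) gives
$$p_A(\lambda)=\frac13+\frac1{9\lambda}\log\frac{(1+\lambda/2)^2}{1+\lambda}.$$
The asymptotic error is positive for all $\lambda\in(0,\infty)$ and vanishes at both ends. At $\lambda=3$ it is about $0.017$.

### 2.1. Solutions to stochastic recurrence equations

Let $(X_t)$ be the stationary solution to $X_t=C_tX_{t-1}+D_t$, with i.i.d. pairs $(C_t,D_t)$ of non-negative matrices and vectors. Assume the Kesten type conditions (SRE) and the irreducibility conditions (SRE') of DJN, Subsection 2.1. It is shown there that (RV) and (MX) hold. Moreover, for $q\in(0,\alpha)$ and some $\tilde\kappa<1$, their inequality (2.11) states that
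$$P(\|X_h\|>u\mid\|X_0\|>u)\le P\{\|X_0\|>u/2\}+K\tilde\kappa^hE\big((\|X_0\|/u)^q\mid\|X_0\|>u\big).$$
By Karamata's theorem this gives (AC). Condition (P) is the theorem of Kesten (1973); see also Buraczewski et al. (2016), Section 4.4.

Thus, under (U) and (C$\Theta$), the estimator is consistent even for $s_n=n$. By Remark 2.1, among the sequences with $s_n\to\infty$ and $s_nv_n\to0$, (TC) holds exactly if $s_nv_n\log(1/v_n)\to0$. The sufficient condition of DJN requires $s_n$ to be of smaller order than $v_n^{-1/3}$.

In the univariate case the inconsistency at the critical length always occurs when $C_1$ has a density.

**Proposition 2.6.** *In this model, let $d=1$ and $i=1$, and suppose that $C_1$ has a Lebesgue density. For every $\lambda\in(0,\infty)$ there is an $a>0$ with $p_{[0,a]}(\lambda)\ne p_{[0,a]}$. There is also an $a>0$ with $p'_{[0,a]}(0)\neq0$.*

Consequently, under (U) and for $s_n\to\infty$ with $s_n\le n$, the estimated distribution function of $\Theta_1$ is consistent at all points if and only if $s_nv_n\log(1/v_n)$ has no accumulation point in $(0,\infty)$.

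If the density of $C_1$ is bounded, then
$$\big|P(X_1/X_0\le a\mid X_0>u)-P\{C_1\le a\}\big|\le Ku^{-1/2}+P\{D_1>u^{1/2}\}.$$
Since $ED_1^\alpha<\infty$, (B) holds for all sets $[0,a]$, and Theorem 2.4 applies.

## 3. The choice of the block length

The regime is determined by $\lambda_n(s)$. Its empirical version
$$\frac{2s+1}n\sum_{t=1}^n\big((\|X_t\|/u_n)^\alpha\wedge1\big)$$
is ratio consistent by Lemma A.1 (ii) below. In the simulations of DJN, $s=30$ and $v_n=0.05$, so $\lambda_n(s)\ge(2s+1)v_n>3$. Their design is thus not close to the case $\lambda=0$ covered by their limit theorems.

The Supplement of DJN proposes to choose $s$ where the plot of $\hat{\hat p}_{n,A}(s)$ begins to stabilize. By Theorem 2.1, this plot asymptotically has two plateaus on a logarithmic scale, separated by the critical length. If $E\|X_0\|^\alpha<\infty$, the second plateau can have the wrong height. Under (P) it has the right height, but in the range (L) the rate is in general only logarithmic. A stable plot should therefore be combined with a check that $\lambda_n(s)$ is small.

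All these conclusions are asymptotic. Theorem 2.1 gives only the limit in probability between the critical length and the range (L), and also for long blocks when (P) fails. We do not derive limit distributions in these cases.

## Appendix A: Proofs

### A.1. Preliminaries.

Write $p,\bar p,\xi,v$ for $p_A,\bar p_A,\xi(A),v_n$, and let
$$Z_t:=\|X_t\|^\alpha,\quad I_t:=1_A(X_{t+i}/\|X_t\|),\quad U:=u_n^\alpha,\quad e_t:=1_{\{Z_t>U\}},$$
$$S_t(s):=\sum_{|h|\le s}Z_{t+h},\quad N_t(s):=\sum_{|h|\le s}Z_{t+h}I_{t+h},\quad R:=\|\Theta\|_\alpha^\alpha,\quad T:=\|Y_0\|^\alpha R,$$
with $I_t:=0$ if $X_t=0$. The function $\bar F(x):=P\{Z_0>x\}$ is regularly varying with index $-1$. Hence $L(x):=E[Z_0\wedge x]=\int_0^x\bar F(y)\,dy$ is slowly varying, and $x\bar F(x)=o(L(x))$. For these facts, Karamata's theorem and the Potter bounds, see Bingham et al. (1987). Note that $\lambda_n(s)=(2s+1)L(U)/U$. Since $E[(Z_0\wedge x)I_0]=\int_0^xE[I_01_{\{Z_0>y\}}]\,dy$, we have
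$$E[(Z_0\wedge x)I_0]/L(x)\to\bar p\qquad(x\to\infty).\tag{A.1}$$

Let $l(x):=\lceil K_0\log x\rceil$, with $K_0$ so large that $\sum_{h\ge l(x)-2|i|-1}\beta_h\le x^{-5}$ for large $x$. We use the inequality of Eberlein (1984): if $k$ successive stretches of the series are separated by gaps of at least $h$ observations, their joint law is within $k\beta_h$ of the product law in total variation. For a given level $x$ we write $z_t:=Z_t/x$.

**Lemma A.1.** *Assume (RV), (MX) and (AC).*

*(i) There are $\kappa_1\in(0,1)$ and $\eta_1>0$ such that, for all $x\ge1$ and $h\in\mathbb Z$,*
$$E[(z_0\wedge1)(z_h\wedge1)]\le K\bar F(x)\big(\kappa_1^{|h|}+x^{-\eta_1}\big).$$

*(ii) Fix $\tau\in(0,1]$. If $\psi_t=\psi((X_{t+j})_{|j|\le2l(x)})$ and $|\psi_t|\le z_t\wedge\tau$, then for large $x$ and all finite sequences $(a_t)$,*
$$\operatorname{Var}\Big(\sum_ta_t\psi_t\Big)\le K\tau\bar F(x)\sum_ta_t^2,$$
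*where $K$ does not depend on $\tau$.*

*(iii)* $\displaystyle\lim_{\tau\downarrow0}\limsup_{x\to\infty}\frac1{\bar F(x)}\sum_{|j|\le l(x)}E\big[z_01_{\{z_0\le\tau\}}(z_j\wedge1)\big]=0.$

*Proof.* (i) For $\epsilon\in[1/x,1]$,
$$(z_0\wedge1)(z_h\wedge1)\le1_{\{z_0>\epsilon,\,z_h>\epsilon\}}+\epsilon^{1/2}\big((z_0\wedge1)^{3/2}+(z_h\wedge1)^{3/2}\big).$$
Let $\eta':=(\eta/\alpha)\wedge1$ and $a:=\kappa^{|h|}\vee x^{-\eta'}$. By (AC), the Potter bound $\bar F(\epsilon x)\le K\epsilon^{-2}\bar F(x)$ and Karamata's theorem, the expectation is at most $K\bar F(x)(\epsilon^{-3}a+\epsilon^{1/2})$. The choice $\epsilon=a^{1/4}$ gives the claim with $\kappa_1=\kappa^{1/8}$ and $\eta_1=\eta'/8$.

(ii) Let $\tau=1$. Since $(L(x)/x)^2\le K\bar F(x)x^{-\eta_1}$, the bound in (i) also holds for $|\operatorname{Cov}(\psi_0,\psi_h)|$. We use it for $|h|\le5l(x)$. By mixing, the remaining covariances add up to $O(x^{-5})$ in absolute value. Hence $\sum_h|\operatorname{Cov}(\psi_0,\psi_h)|\le K\bar F(x)$, which gives the claim. The same argument works for windows of radius $3l(x)$. For $\tau<1$, apply it to $\psi_t/\tau$ at the level $\tau x$, and use $\tau^2\bar F(\tau x)\sim\tau\bar F(x)$.

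(iii) Each summand obeys the bound in (i). Since $E[z_0^21_{\{z_0\le\tau\}}]\sim\tau\bar F(x)$, the Cauchy–Schwarz inequality also bounds it by $K\tau^{1/2}\bar F(x)$ for large $x$. So the limsup is at most $K\sum_j(\kappa_1^{|j|}\wedge\tau^{1/2})$, which tends to 0 with $\tau$. ∎

Part (i) implies $E[\|\Theta_h\|^\alpha\wedge1]\le E[\|Y_h\|^\alpha\wedge1]\le K\kappa_1^{|h|}$. The time change formula of Basrak and Segers (2009) gives $E\|\Theta_h\|^\alpha\le1$. Therefore
$$ER^{1/2}\le\sum_h\big(E[\|\Theta_h\|^\alpha\wedge1]\,E[\|\Theta_h\|^\alpha\vee1]\big)^{1/2}<\infty.$$
In particular, (1.1) holds and $E\log R<\infty$.

By (C$\Theta$) and (1.1), $\xi(\partial A)=0$ a.s. Fix $\tau\in(0,1]$ and $J\in\mathbb N$. Given $z_0>\tau$, the continuous mapping theorem yields, as $x\to\infty$,
$$(z_h,z_hI_h)_{|h|\le J}\to\Big(y\|\Theta_h\|^\alpha,\ y\|\Theta_h\|^\alpha1_A(\Theta_{h+i}/\|\Theta_h\|)\Big)_{|h|\le J}\tag{A.2}$$
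weakly. Here $y$ is independent of $\Theta$ and has density $\tau y^{-2}$ on $(\tau,\infty)$. Lemma A.1 (i) shows that
$$\lim_{J\to\infty}\limsup_{x\to\infty}E\Big(\sum_{J<|h|\le2l(x)}(z_h\wedge1)\,\Big|\,z_0>\tau\Big)=0.\tag{A.3}$$
Consequently, jointly with (A.2) and for finitely many fixed $j$,
$$\big(S_j(l(x)),N_j(l(x))\big)/x\to(yR,\,yR\xi).\tag{A.4}$$

### A.2. Proof of Theorem 2.1.

For large $m$, let $x_m$ be the solution to $x=mL(x)$. As the inverse of $x\mapsto x/L(x)$, the map $m\mapsto x_m$ is regularly varying with index 1. Moreover,
$$m\bar F(x_m)=x_m\bar F(x_m)/L(x_m)\to0.$$
The next lemma rests on a dependent version of the classical relative stability of positive sums (Feller, 1971, Section VII.7).

**Lemma A.2.** *Assume the basic conditions. Let $s_n\to\infty$, $m:=2s_n+1$ and $\lambda_n(s_n)\to\lambda\in[0,\infty]$. Then $x_m/U\to\lambda$. Given $Z_0>U$, there are variables $(T_n,\xi_n)$ converging weakly to $(T,\xi)$ such that, whenever $s_n'/s_n\to\theta\in(0,1]$,*
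$$\big(S_0(s_n'),N_0(s_n')\big)=U\,(T_n,T_n\xi_n)+\theta x_m\,(1,\bar p)+o_P(U+x_m).$$

*Proof.* The monotone, regularly varying function $f(x)=x/L(x)$ satisfies $f(x_m)/f(U)=\lambda_n(s_n)$. This gives the first claim.

As $k\to\infty$, $P\{\max_{1\le h\le k}Z_h>x_k\}\le k\bar F(x_k)\to0$. By (A.1), the mean of $x_k^{-1}\sum_{h=1}^k(Z_h\wedge x_k)(1,I_h)$ tends to $(1,\bar p)$. By Lemma A.1 (ii), the variances of its components are $O(k\bar F(x_k))$. Thus, unconditionally,
$$x_k^{-1}\sum_{h=1}^kZ_h(1,I_h)\to(1,\bar p)\quad\text{in probability.}$$
Let $l:=l(U)$. Since $lL(U)/U\to0$, we have $\sum_{h=1}^lZ_h=o_P(U)$. Therefore, still unconditionally,
$$\sum_{l<h\le s_n'}Z_h(1,I_h)=\tfrac12\theta x_m(1,\bar p)+o_P(U+x_m).$$
Conditioning on $Z_0>U$ changes the law of this sum by at most $\beta_{l-|i|}/v\to0$ in total variation. The sum over $-s_n'\le h<-l$ is treated in the same way.

Finally, let $T_n:=S_0(l)/U$ and $\xi_n:=N_0(l)/S_0(l)$, and use (A.4). If $s_n'<l$, the terms with $s_n'<|h|\le l$ add up to $o_P(U)$ by (A.3). ∎

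**Lemma A.3.** *Under (RV) and (MX) there are events $\Omega_n$ with $P(\Omega_n^c)=O(n^{-10})$ on which, for all integer intervals $\mathcal J\subset[-n,n]$,*
$$\Big|\sum_{t\in\mathcal J}e_t-|\mathcal J|v\Big|\le K\big(\sqrt{|\mathcal J|v}\,\log n+\log^2n\big).$$

*Proof.* Cut $\mathcal J$ into pieces of length $l:=l(n^3)$, the last one possibly shorter. At a cost of $O(n^{-14})$ in total variation, the odd pieces may be taken to be independent, and likewise the even pieces. The sums over the pieces are bounded by $l$, and their variances add up to at most $l|\mathcal J|v$. For large $K$, Bernstein's inequality bounds the probability of a violation by $O(n^{-14})$. There are $O(n^2)$ intervals. ∎

*Proof of Theorem 2.1.* We have $T=\|Y_0\|^\alpha/w_0$, so for $\lambda\in(0,\infty)$
$$E\Big(\frac T{T+\lambda}\,\Big|\,\Theta\Big)=\int_1^\infty\frac{dy}{y(y+\lambda w_0)}=\frac{\log(1+\lambda w_0)}{\lambda w_0}.$$
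By (1.1) and the invariance of $\xi$, it follows that
$$E\Big[\frac{T\xi+\lambda\bar p}{T+\lambda}\Big]=\bar p+E[G_\lambda(\xi-\bar p)]=p_A(\lambda).\tag{A.5}$$
For $\lambda=\infty$, such fractions are read as their limits.

Fix $\epsilon\in(0,1)$, and let $s_j:=\lfloor(1+\epsilon)^j\sigma_n\rfloor$, up to the first $j$ with $s_j>n$. This grid has $O(\log n)$ points. For $s_{j-1}\le s\le s_j$ and $Z_t>U$, we have $g_{t,j}^-\le g_t(s)\le g_{t,j}^+$, where
$$g^-_{t,j}:=\frac{N_t(s_{j-1}-|i|)}{S_t(s_j)},\qquad g^+_{t,j}:=g^-_{t,j}+1-\frac{S_t(s_{j-1}-|i|)}{S_t(s_j)}.$$
Let $\mu_j^\pm$ and $d_j^\pm$ be the conditional expectations of $g_{0,j}^\pm$ and $|g_{0,j}^\pm-\mu_j^\pm|$ given $Z_0>U$.

Consider sequences $j=j_n$ and $s\in[s_{j-1},s_j]$ along which $\lambda_n(s_j)\to\lambda$ and $\lambda_n(s)\to\lambda'$ in $[0,\infty]$. Then $\theta\lambda\le\lambda'\le\lambda$ with $\theta:=1/(1+\epsilon)$. By Lemma A.2, $g^-_{0,j}$ and $g^+_{0,j}$ converge conditionally to
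$$\frac{T\xi+\theta\lambda\bar p}{T+\lambda}\qquad\text{and}\qquad\frac{T\xi+\theta\lambda\bar p+(1-\theta)\lambda}{T+\lambda}.$$
These limits differ by at most $\epsilon$, and they enclose $(T\xi+\lambda'\bar p)/(T+\lambda')$. A subsequence argument and (A.5) give
$$\limsup_{n\to\infty}\max_j\max_{s_{j-1}\le s\le s_j}|\mu_j^\pm-p_A(\lambda_n(s))|\le\epsilon.\tag{A.6}$$

For $\lambda=\infty$ the limits are constant. Since $\lambda_n(s)\ge sv$ and $nv\to\infty$, we get $\max\{d_j^\pm: s_j>\epsilon' n\}\to0$ for every $\epsilon'>0$. The grid is geometric, so $\sum_jd_j^\pm s_j/n\to0$.

Now bound the covariances at lags up to $2s_j+l(n)$ using Lemma A.3, and the others by mixing. This gives
$$E\Big(\sum_{t=1}^ne_t(g_{t,j}^\pm-\mu_j^\pm)\Big)^2\le nE\Big[e_0|g^\pm_{0,j}-\mu^\pm_j|\sum_{|h|\le(2s_j+l(n))\wedge n}e_h\Big]+O(1)\le Knv\,d_j^\pm(s_jv+\log^2n)+O(1).$$
After division by $(nv)^2$, these bounds add up to
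$$O\Big(\sum_jd_j^\pm\frac{s_j}n+\frac{\log^3n}{nv}\Big)=o(1).$$
Since $\sum_te_t/(nv)\to1$ in probability, Chebyshev's inequality and (A.6) prove the first assertion.

For the second, note that with probability tending to 1 we have $\hat\alpha_n\ge\alpha/2$ and $Z_t/U\le n^2$ for all $|t|\le2n$. In a block centered at an exceedance, the observations with $Z_t/U<n^{-4}$ then carry a fraction $O(1/n)$ of the weight under either exponent. For all other observations, $(Z_t/U)^{\hat\alpha_n/\alpha}$ differs from $Z_t/U$ by a factor $\exp(O(|\hat\alpha_n-\alpha|\log n))$. By (E),
$$\max_{s\le n}|\hat{\hat p}_{n,A}(s)-\hat p_{n,A}(s)|=o_P(1/\log n),\tag{A.7}$$
which completes the proof. ∎

*Proof of Corollary 2.2.* By Theorem 2.1 the limit is $\bar p_A$, which equals $p_A$ if $EZ_0=\infty$. Suppose $EZ_0<\infty$. Choose $a>0$ that is not an atom of any $\|\Theta_i\|$, and let $A=\{x:\|x\|>a\}$. As $i\to\infty$, $p_A\to0$. By (MX), $\bar p_A$ tends to $E[Z_01_{\{\|X'\|>a\|X_0\|\}}]/EZ_0>0$, where $X'$ is an independent copy of $X_0$. ∎

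*Proof of Remark 2.1.* Pass to a subsequence with $\lambda_n(s_n)\to\lambda$, and argue as in Lemma A.2; the fixed shift $j$ plays no role there. Since $s_nv\to0$, with conditional probability tending to 1 no $\|X_h\|$ with $l(U)<|h|\le s_n+|j|$ exceeds $c_0u_n$. These indices thus contribute $x_m+o_P(U+x_m)$ to the numerator. By (A.3), the other indices are negligible as $J\to\infty$, uniformly over subsequences. So the iterated limit along the subsequence is $E[\lambda/(T+\lambda)]$, which vanishes only for $\lambda=0$. ∎

### A.3. Proof of Theorem 2.3.

Let $s=s_n$, $\lambda_n=\lambda_n(s)$, $l=l(U)=o(s)$ and $z_h=Z_h/U$. On $\{Z_0>U\}$, deleting some terms with $h\neq0$ from $g_0(s)$ or $g_0(2s)$, or changing their indicators, alters the value by at most the sum of their $z_h\wedge1$. For $|h|>l$, mixing gives $E(z_h\wedge1\mid Z_0>U)=O(\lambda_n/s)$.

At a cost of $o(\lambda_n)$ we may therefore delete the terms with $s-l<|h|\le s$ and ignore the truncation at the ends of the blocks. Put $\sigma:=S_0(s-l)/U$, $\rho:=N_0(s-l)/S_0(s-l)$ and $\mathcal O:=\{h:s<|h|\le2s\}$. Then
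$$\mu_n(2s)-\mu_n(s)=E\bigg(\frac{\sum_{h\in\mathcal O}z_h(I_h-\rho)}{\sigma+\sum_{h\in\mathcal O}z_h}\,\bigg|\,Z_0>U\bigg)+o(\lambda_n).$$
The fraction is bounded by 1 in absolute value. By Eberlein's inequality, at a cost of $O(U^{-5}/v)=o(\lambda_n)$, we may take $(z_h,I_h)_{h\in\mathcal O}$ to be independent of $(Z_0,\sigma,\rho)$.

Let $\Sigma:=\sum_{h\in\mathcal O}(z_h\wedge1)$. Since $\sigma\ge1$, the fraction differs from
$$\sigma^{-1}\sum_{h\in\mathcal O}(z_h\wedge1)(I_h-\rho)$$
by at most $2\Sigma^2$; to see this, distinguish whether $\Sigma<1$ or not. By Lemma A.1 (ii), $E\Sigma^2\le Ksv+\lambda_n^2=o(\lambda_n)$. Hence (A.1) and Lemma A.2 yield
$$\frac{\mu_n(2s)-\mu_n(s)}{\lambda_n}\to E\Big[\frac{\bar p-\xi}T\Big]=\frac12E[w_0(\bar p-\xi)].$$
By (1.1) this is the stated limit. It equals $p_A'(0)$ because $G_\lambda=1-\frac\lambda2\sum_jw_j^2+O(\lambda^2)$. ∎

### A.4. Proof of Theorem 2.4.

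The basic conditions and (P) are assumed throughout this subsection. We approximate the ratio $g_t(s)$ by a sum of bounded local terms. For a level $x$, let $\bar z_t:=S_t(l(x))/x$ and
$$H_t=H_t^x:=\frac{z_t(I_t-\delta(x))}{1+\bar z_t},$$
where $\delta(x)\in[0,1]$ is chosen such that $EH_0=0$. Note that $|H_t|\le z_t\wedge1$.

**Lemma A.4.** *As $x\to\infty$, $\delta(x)\to p$. Under (B), $(\delta(x)-p)\log x\to b_A$.*

*Proof.* Let $(\psi,\psi_\Theta)$ be either $(1,1)$ or $(I_0-p,\,1_A(\Theta_i)-p)$, and let $D:=z_0/(1+\bar z_0)-(z_0\wedge1)$. On $\{z_0\le\tau\}$ we have $|D|\le z_0\sum_{|j|\le l(x)}(z_j\wedge1)$. By Lemma A.1 (iii), this event contributes nothing to $xE[D\psi]$ as $x\to\infty$ and then $\tau\downarrow0$. Since $|D|\le1$, (A.2) and (A.4) give
$$xE[D\psi1_{\{z_0>\tau\}}]\to cE\Big[\psi_\Theta\int_\tau^\infty\Big(\frac y{1+yR}-(y\wedge1)\Big)\frac{dy}{y^2}\Big]=cE\big[\psi_\Theta(\log(1+\tau R)-\log R-1)\big].$$
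Now let $\tau\downarrow0$, using $E\log R<\infty$. In the two cases, $xE[(z_0\wedge1)\psi]$ equals $L(x)\sim c\log x$ and $B(x)=o(\log x)$, respectively. Therefore
$$\delta(x)-p=\frac{B(x)-c\operatorname{Cov}(1_A(\Theta_i),\log R)+o(1)}{L(x)+O(1)},$$
which implies both claims. ∎

Let $\mathcal F$ be the class of functions $f:\mathbb R\to\mathbb C$ with $f(0)=f'(0)=0$ whose derivative is Lipschitz with constant 1.

**Lemma A.5.** *If $x,q\to\infty$ and $q\bar F(x)\to0$, then, uniformly in $f\in\mathcal F$,*
$$\frac1{q\bar F(x)}Ef\Big(\sum_{h=1}^qH_h\Big)\to\int_1^\infty Ef(\zeta/t)\,dt.$$

*Proof.* Write $f(z)=zf_1(z)$. The function $f_1(z)=\int_0^1f'(tz)\,dt$ vanishes at 0 and is Lipschitz with constant 1. Let $H_h^{(\tau)}:=H_h1_{\{z_h>\tau\}}$. Denote the sums of $H_h$ and $H_h^{(\tau)}$ over $1\le h\le q$ by $V$ and $V^{(\tau)}$. By Lemma A.1 (ii) and $EV=0$,
$$EV^2\le Kq\bar F(x),\qquad E(V-V^{(\tau)})^2\le K\tau q\bar F(x)+(q\bar F(\tau x))^2.$$
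Hence $|Ef(V)-Ef(V^{(\tau)})|\le(K\tau^{1/2}+o(1))\,q\bar F(x)$.

Next, $Ef(V^{(\tau)})=\sum_{h=1}^qE[H_h^{(\tau)}f_1(V^{(\tau)})]$. In the $h$-th term, replace $V^{(\tau)}$ with $\sum_{|j|\le J}H^{(\tau)}_{h+j}$. The total error is at most
$$q\sum_{J<|j|\le q}P\{z_0>\tau,z_j>\tau\}+KJ^2\bar F(\tau x)\le\big(K\tau^{-2}\kappa_1^J+o(1)\big)\,q\bar F(x).$$
Here we used Lemma A.1 (i) for $|j|\le l(x)$ and mixing for the other $j$.

Let $\varphi_j:=1_A(\Theta_{j+i}/\|\Theta_j\|)-p$. By (A.2), (A.4) and Lemma A.4, the remaining expression, divided by $q\bar F(x)$, tends to
$$\int_\tau^\infty E\bigg[\frac{\varphi_0}{y(1+yR)}\,f_1\bigg(\sum_{|j|\le J}\frac{y\|\Theta_j\|^\alpha\varphi_j}{1+yR}1_{\{y\|\Theta_j\|^\alpha>\tau\}}\bigg)\bigg]dy.$$
The convergence is uniform in $f$, because the functions $f_1$ are equicontinuous and their arguments are bounded by $2J+1$.

The integrand is dominated by $R/(1+yR)^2$, whose integral over $y>0$ is 1. Let $J\to\infty$ and then $\tau\downarrow0$, and substitute $t=1+1/(yR)$. Uniformly in $f$, we obtain
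$$\int_1^\infty E[\varphi_0f_1(\zeta/t)]\,\frac{dt}t.$$
By (1.1), $\varphi_0$ may be replaced with $\sum_jw_j\varphi_j=\zeta$. ∎

From now on let
$$s:=s_n,\quad m:=2s+1,\quad x:=x_m,\quad\delta:=\delta(x),\quad\varepsilon:=m\bar F(x),\quad V_t:=\sum_{|h|\le s}H_{t+h}.$$
Then $E[z_0\wedge1]=1/m$, $x\sim cm\log m$ and $\varepsilon\sim1/\log s$. Lemma A.1 (ii) gives $EV_0^2\le K\varepsilon$. If all observations in a block vanish, its weighted mean is given an arbitrary value in $[0,1]$.

**Lemma A.6.** *If $r=o(m\varepsilon)$, then $E\max_{0\le t\le r}|g_t(s)-\delta-V_0|=o(\varepsilon)$.*

*Proof.* Call a random variable *negligible* if its $L_1$-norm, divided by $\varepsilon$, tends to 0 as $n\to\infty$ and then $\tau\downarrow0$. Split the sums over $|h|\le s$ according to whether $z_h\le\tau$ or $z_h>\tau$:
$$\sum z_h=(1+S')+S'',\qquad\sum z_h(I_h-\delta)=M'+M'',\qquad V_0=V'+V''.$$
Let $\rho:=N_0(s)/S_0(s)-\delta$ and $\rho'':=M''/(1+S'')$. We show that four differences are negligible.

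*(a) $V'-M'$.* We have
$$|V'-M'|\le\sum_{|h|\le s}\sum_{|j|\le l(x)}z_h1_{\{z_h\le\tau\}}(z_{h+j}\wedge1),$$
so Lemma A.1 (iii) applies.

*(b) $V''-\rho''$.* If $z_h>\tau$, then $z_h\le\bar z_h\wedge S''$. Hence
$$|V''-\rho''|\le\sum_{|h|\le s}1_{\{z_h>\tau\}}(z_h\wedge1)\big(|\bar z_h-S''|\wedge1\big).$$
Suppose that $|h|\le s-l(x)$ and that all $|k|\le s$ with $z_k>\tau$ lie within $l(x)$ of $h$. Then $\bar z_h-S''=\sum_{|j|\le l(x)}z_{h+j}1_{\{z_{h+j}\le\tau\}}$. Bounding the summand by 1 in all other cases, we get
$$E|V''-\rho''|\le m\sum_{|j|\le l(x)}E[(z_0\wedge1)z_j1_{\{z_j\le\tau\}}]+2l(x)\bar F(\tau x)+m^2\big(\bar F(\tau x)^2+x^{-5}\big).$$
Lemma A.1 (iii) and stationarity take care of the first term. The other two are $o(\varepsilon)$.

*(c) $\rho-\rho''-M'$.* The identity $\rho(1+S'+S'')=M'+M''$ gives
$$\rho-\rho''=\frac{M'-\rho S'}{1+S''}.$$
Since $|\rho|\le1$ and $|\rho''|\le S''\wedge1$, it follows first that $|\rho|\le|M'|+|S'|+(S''\wedge1)$, and then that
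$$|\rho-\rho''-M'|\le(|M'|+|S'|)\big(|M'|+|S'|+(S''\wedge1)\big).$$
For fixed $\tau$, both $ES'=-mE[(z_0\wedge1)1_{\{z_0>\tau\}}]$ and $EM'=E(M'-V')-EV''$ are $O(\varepsilon)$. Moreover, $S''\wedge1\le\sum(z_h\wedge1)1_{\{z_h>\tau\}}$, and the mean of this sum is also $O(\varepsilon)$. So Lemma A.1 (ii) yields
$$E[S'^2+M'^2]\le K\tau\varepsilon+o(\varepsilon),\qquad E(S''\wedge1)^2\le K\varepsilon+o(\varepsilon).$$
By the Cauchy–Schwarz inequality, $E|\rho-\rho''-M'|\le K\tau^{1/2}\varepsilon+o(\varepsilon)$.

*(d) $\max_{0\le t\le r}|g_t(s)-\delta-\rho|$.* The weighted means $g_t(s)$ and $\delta+\rho$ share the terms with $|h|\le s-r-|i|$. Let $D$ be the sum of $z_h\wedge1$ over $s-r-|i|<|h|\le s+r$. If $S'\ge-1/2$ and $D\le1/4$, the shared terms have weight at least $1/4$, and the two means differ by at most $4D$. So the maximum is always bounded by $4D+4S'^2$. This is negligible because $ED=O((r+1)/m)=o(\varepsilon)$.

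The expectation in the lemma does not depend on $\tau$, so (a)–(d) prove the claim. ∎

*Proof of Theorem 2.4.*

**Step 1: removing the threshold.** By (L), $mv\varepsilon^2/\log^2n\to\infty$. We can thus choose integers $r$ with $r=o(m\varepsilon)$ and $\log^2n=o(rv\varepsilon)$. Partition $\{1,\dots,n\}$ into intervals $\mathcal J$ with lengths between $r/3$ and $r$ and left endpoints $t_{\mathcal J}$. Let
$$\Delta_{\mathcal J}:=\sum_{t\in\mathcal J}e_t(g_t(s)-\delta)-|\mathcal J|vV_{t_{\mathcal J}}.$$
The event $\Omega_n^c$ of Lemma A.3 can be ignored in the following moment bounds, since $|\Delta_{\mathcal J}|=O(n^2)$. On $\Omega_n$,
$$|\Delta_{\mathcal J}|\le2rv\max_{t\in\mathcal J}|g_t(s)-\delta-V_{t_{\mathcal J}}|+o(rv\varepsilon^{1/2})|V_{t_{\mathcal J}}|.$$
By Lemma A.6, $E|\Delta_{\mathcal J}|=o(rv\varepsilon)$.

On $\Omega_n$ we also have $|\Delta_{\mathcal J}|\le rv(2+|V_{t_{\mathcal J}}|)$, and hence
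$$\Delta_{\mathcal J}^2\le4rv|\Delta_{\mathcal J}|+16(rv)^2(|V_{t_{\mathcal J}}|-1)_+^2.$$
Apply Lemma A.5 with $q=m$ and $f(z)=(|z|-1)_+^2/2$. The limit is 0 because $|\zeta|\le1$. Thus $E\Delta_{\mathcal J}^2=o(r^2v^2\varepsilon)$.

For intervals more than $2m$ apart, the covariances of the $\Delta_{\mathcal J}$ are smaller than any power of $1/n$, by (MX) and $m\ge\log^4n$. With $\Delta:=\sum_{\mathcal J}\Delta_{\mathcal J}$, we arrive at
$$\sum_{t=1}^ne_t(g_t(s)-\delta)=vm\sum_h\omega_hH_h+\Delta,\qquad E|\Delta|=o(nv\varepsilon),\qquad\operatorname{Var}\Delta=o(nmv^2\varepsilon).\tag{A.8}$$
Here $\omega_h:=m^{-1}\sum_{\mathcal J}|\mathcal J|1_{\{|h-t_{\mathcal J}|\le s\}}$. These weights lie in $[0,2]$, vanish outside $[1-s,n+s]$, add up to $n$, and satisfy $|\omega_h-\omega_k|\le2(|h-k|+r)/m$. If $m=o(n)$, all but $o(n)$ of the non-zero weights tend to 1 uniformly.

**Step 2: characteristic functions.** The terms of $W_\gamma$ with $\Gamma_j\le t$ form a compound Poisson sum. Letting $t\to\infty$ shows that $Ee^{\mathrm i\theta W_\gamma}=e^{\Psi_\gamma(\theta)}$ with
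$$\Psi_\gamma(\theta):=\int_\gamma^\infty E\big[e^{\mathrm i\theta\zeta/t}-1\big]\,dt.$$
The integral converges since $E\zeta=0$. We have $\Psi_\gamma(\theta)=\gamma\Psi_1(\theta/\gamma)$ for $\gamma>0$ and $|\Psi_\gamma-\Psi_0|\le2\gamma$. Also, $\Psi_1(a)/a^2\to-\frac12\operatorname{Var}\xi$ as $a\to0$. The standard formula for 1-stable exponents, together with $E\zeta=0$, gives
$$\Psi_0(\theta)=-\tfrac\pi2|\theta|E|\zeta|-\mathrm i\theta E[\zeta\log|\zeta|].$$
This identifies the law of $W_0$.

Let $x'\le n^2$ be levels with $m=O(x')$, and let $k_n$ be a bounded sequence with $k_n^2n\bar F(x')=O(1)$. We claim that
$$E\exp\Big(\mathrm ik_n\sum_h\omega_hH_h^{x'}\Big)=\exp\Big(\bar F(x')\sum_h\Psi_1(k_n\omega_h)\Big)+o(1).\tag{A.9}$$
Cut the time axis into blocks of length $q:=\lceil\log^2n\rceil$, separated by gaps of length $3l(n^3)$. Note that $q\bar F(x')\to0$. By Lemma A.1 (ii), dropping the gaps and making $\omega_h$ constant on each block changes $k_n\sum_h\omega_hH_h^{x'}$ by $o(1)$ in $L_2$. By Eberlein's inequality, the blocks may then be taken to be independent.

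Apply Lemma A.5 with $f(z)=(e^{\mathrm iaz}-1-\mathrm iaz)/a^2$. It shows that a block with coefficient $a$ contributes the factor
$$1+q\bar F(x')\big(\Psi_1(a)+a^2o(1)\big),$$
uniformly in $a$. These factors tend to 1 uniformly, and their distances from 1 have a bounded sum. Taking the product and using $|\Psi_1(a)-\Psi_1(a')|\le|a-a'|(|a|+|a'|)$ proves (A.9).

**Step 3: the case $\gamma>0$.** Let $\tilde\gamma_n:=n\bar F(x)=n\varepsilon/m\sim\gamma_n$. For every value of $\gamma$, (A.8) gives
$$\frac{\hat p_{n,A}(s)-\delta}\varepsilon=(1+o_P(1))\,\tilde\gamma_n^{-1}\sum_h\omega_hH_h+o_P(1).\tag{A.10}$$
Under (B), Lemma A.4 gives $(\delta-p)/\varepsilon\to b_A$.

If $\gamma>0$, then $m=o(n)$. For $\gamma\in(0,\infty)$, (A.9) with $x'=x$ and $k_n=\theta/\tilde\gamma_n$ shows that the right-hand side of (A.10) tends weakly to $W_\gamma$. For $\gamma=\infty$, the choice $k_n=\theta\tilde\gamma_n^{-1/2}$ shows that
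$$\tilde\gamma_n^{-1/2}\sum_h\omega_hH_h\to\mathcal N(0,\operatorname{Var}\xi),\tag{A.11}$$
so the right-hand side of (A.10) tends to 0. This proves (i) for $\gamma>0$.

For (ii), note that $\mu_n(s)-\delta=E\Delta/(nv)=o(\varepsilon)$ and
$$\sum_{t=1}^ne_t(g_t(s)-\mu_n(s))=vm\sum_h\omega_hH_h+(\Delta-E\Delta)-(\mu_n(s)-\delta)\sum_{t=1}^n(e_t-v).$$
By (A.8) and Lemma A.1 (ii), the last two terms are $o_P(vm\tilde\gamma_n^{1/2})$. Now divide by $\sum_te_t=nv(1+o_P(1))$ and use (A.11).

**Step 4: the case $\gamma=0$.** Here $x/n\to\infty$ and $\log x\sim\log n$. Fix $\gamma'>0$, and put $x':=cn/\gamma'$ and $y_h:=Z_h/(cn)$. For $\tilde x\in\{x,x'\}$ let
$$\Lambda_n(\tilde x):=\frac{\tilde x}{cn}\sum_h\omega_hH_h^{\tilde x}=\sum_h\frac{\omega_hy_h(I_h-\delta(\tilde x))}{1+S_h(l(\tilde x))/\tilde x}.$$
By (A.10), it suffices to show that $\Lambda_n(x)\to W_0$ weakly.

We have $\max_{|h|\le3n}y_h=O_P(1)$, and only $O_P(1)$ of these $y_h$ exceed 1. Lemma A.1 (i) and (ii) at the level $cn$ therefore give
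$$Q_n:=\sum_h\omega_hy_h\sum_{|j|\le l(x)}y_{h+j}=O_P(1),\qquad\sum_h\omega_hy_h=(1+o_P(1))\log n.$$
Removing the denominators changes each of $\Lambda_n(x)$ and $\Lambda_n(x')$ by at most $\gamma'Q_n$. By Lemma A.4, $(\delta(x)-\delta(x'))\log n\to0$. Hence
$$|\Lambda_n(x)-\Lambda_n(x')|\le2\gamma'Q_n+o_P(1).$$

By (A.9) with $k_n=\theta/\gamma'$,
$$Ee^{\mathrm i\theta\Lambda_n(x')}=\exp\Big(\frac1n\sum_h\Psi_{\gamma'}(\theta\omega_h)\Big)+o(1).$$
At most $3n$ weights are non-zero, so the exponent is within $6\gamma'$ of $n^{-1}\sum_h\Psi_0(\theta\omega_h)$. The latter equals $\Psi_0(\theta)$, because $\Psi_0$ is positively homogeneous and $\sum_h\omega_h=n$. Letting $\gamma'\downarrow0$ proves (i) for $\gamma=0$.

In all cases, the assertion about $\hat{\hat p}_{n,A}$ follows from (A.7). ∎

### A.5. Proof of Proposition 2.6.

Let $f(w)$ be either $\lambda^{-1}\log(1+\lambda w)$ or $-w^2/2$, and let $G:=\sum_jf(w_j)$. We have $\Theta_t=C_1\cdots C_t$ for $t\ge1$. The sequence $(C_t)_{t\ge1}$ is independent of $(\Theta_t)_{t\le0}$, since $(C_t,D_t)_{t\ge1}$ is independent of $(X_t)_{t\le0}$. By (2.1) and (1.1), $\operatorname{Cov}(G,1_{\{C_1\le a\}})$ equals $p_{[0,a]}(\lambda)-p_{[0,a]}$ in the first case and $p'_{[0,a]}(0)$ in the second. Suppose that this covariance vanishes for all $a$. Then $E(G\mid C_1)$ is a.s. constant.

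Define
$$R_-:=\sum_{t\le0}\Theta_t^\alpha,\qquad R_+:=\sum_{t\ge1}(\Theta_t/C_1)^\alpha,\qquad\vartheta_y:=\frac{yR_+}{R_-+yR_+}.$$
Let $w_t^-$ and $w_t^+$ be the summands of $R_-$ and $R_+$, each divided by the respective sum. Then $E(G\mid C_1^\alpha=y)=\Phi(y):=EF(\vartheta_y)$, where
$$F(\vartheta):=\sum_{t\le0}f((1-\vartheta)w_t^-)+\sum_{t\ge1}f(\vartheta w_t^+).$$

For complex $y$ with $\operatorname{Re}y>0$, both $\vartheta_y$ and $1-\vartheta_y$ lie in $\{z:\operatorname{Re}z>0,\,|z|<1\}$. There $f$ is holomorphic and $|f(z)|\le|z|$. So $\Phi$ is holomorphic on the right half-plane. It is constant on a subset of $(0,\infty)$ of positive Lebesgue measure, and hence everywhere. Letting $y\downarrow0$ shows that the constant is $EF(0)$.

On $[0,1]$, $f'$ is strictly decreasing and $f''$ is bounded. Therefore $F'(0)=f'(0)-\sum_tw_t^-f'(w_t^-)>0$, and Taylor's formula gives, for all $y>0$,
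$$0=\Phi(y)-EF(0)\ge E[F'(0)\vartheta_y]-KE\vartheta_y^2.\tag{A.12}$$
The variable $R_+$ is a perpetuity with multiplier $C_1^\alpha$, and $EC_1^\alpha=1$. So $ER_+=\infty$, and $P\{R_+>t\}=O(1/t)$ by Theorem 4.1 of Goldie (1991). As $\vartheta_y\le(yR_+)\wedge1$, we get $E\vartheta_y^2=O(y)$. On the other hand, $R_+$ is independent of $(F'(0),R_-)$, so monotone convergence gives
$$y^{-1}E[F'(0)\vartheta_y]\to E[F'(0)/R_-]\,ER_+=\infty\qquad(y\downarrow0).$$
This contradicts (A.12). ∎
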